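# Simultaneous Hanoi Omega-Games and the Borel Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hanoi omega-games (HOGs) and symbolic games of Filiot, Joseph, Pérez and Sunny, the controller sees each input before choosing its output. We ask what the controller can guarantee when both valuations are chosen at the same time and it may randomise. We study six problems, for every fixed ω-regular winning condition, over Presburger arithmetic, linear rational arithmetic and the field of real algebraic numbers. Each problem is decidable on exactly one class of the Borel hierarchy. Almost-sure winning is decidable iff the condition is $G_\delta$, and positive winning iff it is $F_\sigma$. Value 1 is decidable iff the condition is closed, and nonzero value iff it is open. The value can be approximated iff the condition is clopen, and compared with a threshold iff it is trivial. For HOGs, each problem is solvable within the polynomial hierarchy on its class and is EXPTIME-hard outside it. Unlike in turn-based games, a decidable theory does not suffice for these algorithms. Over Büchi arithmetic three of the six classes shrink, and we determine them too.

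## 1 Introduction

Filiot, Joseph, Pérez and Sunny [12] recently studied games played on deterministic Hanoi omega-automata. In each round, Player In picks a valuation of the inputs, Player Out answers with a valuation of the outputs, and Boolean guards select a transition. They also introduced symbolic games, whose guards are first-order formulas over a possibly infinite domain. Since a valuation matters only through the transition it selects, these games reduce to finite ones. In particular, over a decidable theory they are decidable for every ω-regular winning condition.

This reduction relies on the order of the moves. A controller that must produce its output before reading the current input cannot answer that input, but it can toss coins. We determine for which winning conditions such randomised controllers can be analysed algorithmically.

**What is different about simultaneous moves?** The game becomes a concurrent game whose actions are valuations. For finitely many, explicitly listed actions, qualitative winning was solved by de Alfaro, Henzinger and Kupferman [9] and by de Alfaro and Henzinger [8]. Our fixpoint algorithms adapt theirs. For a single round with succinctly described actions, the exact value is EXPTIME-hard [11], while sparse strategies put approximation in the polynomial hierarchy [13, 21].

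Good strategies in concurrent games may need probabilities of many different orders of magnitude, as in the Purgatory games of [17]. We use these orders of magnitude to store a computation. One distribution over valuations can then describe an entire run of a machine, although the arena remembers no valuation.

**What about infinite domains?** Here the minimax theorem fails, as the game of naming the larger number shows. Earlier work on infinite action sets studies when values exist [4, 16, 18] and how much memory strategies need [19]. We are not aware of an earlier decidability classification for such games.

Our algorithms enlarge the set of inputs by their limits. One step, which combines the minimax theorem with sampling, comes from the proofs of $(p,q)$-theorems [1, 23]. Andújar Guerrero [2] proves a related covering theorem for o-minimal structures. The definability of limit sets is known in model theory [7, 10]. We give explicit formulas for them, which yield complexity bounds.

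As an example, let Player Out choose a channel $y\in\mathbb N$, while Player In chooses $x\in\mathbb N$ and jams the channels in $[x,2x]$. A deterministic controller that does not see $x$ can be jammed in every round. By tossing a coin between channels 1 and 3, it almost surely gets through infinitely often. By choosing uniformly among $k$ powers of 3, it is jammed with probability at most $1/k$. Letting $k$ grow quickly, it is *never* jammed with probability as close to 1 as desired, though never with probability 1. If Player In may choose both ends of the interval, then getting through even once has value 0. In the turn-based game, the controller wins both variants.

**Contributions.** We assign to each of six problems a class of winning conditions, called its *frontier class*. Fix an ω-regular condition.

- Over Presburger arithmetic, linear rational arithmetic and the real algebraic field, a problem is decidable if and only if the condition lies in its frontier class (Theorem 14).
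- For HOGs, the problem has the upper bound shown below if the condition lies in its frontier class. Otherwise it is EXPTIME-hard (Theorem 9).
- Over Büchi arithmetic, the decidable cases are those of the last column (Theorem 16).

| Problem | Frontier class | HOGs, inside the class | Büchi arithmetic |
|---|---|---|---|
| Threshold | trivial | trivial | trivial |
| Approximation | clopen | $\mathrm{FP}^{\Sigma_2}$ | trivial |
| Nonzero value | open | $\Pi_2$ | open |
| Value 1 | closed | $\Sigma_2$ | trivial |
| Positive winning | $F_\sigma$ | $\Sigma_3$ | open |
| Almost-sure winning | $G_\delta$ | $\Pi_3$ | $G_\delta$ |

Throughout, the value is what Player Out can guarantee when she commits to her strategy first. All our games have countable domains. We do not treat continuous distributions on the reals.

## 2 Preliminaries

We let $\mathbb N=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$. The symbols $\Sigma_i$ and $\Pi_i$ always refer to the polynomial hierarchy.

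**Words and Topology.** A language $L\subseteq[d]^\omega$ is *open* if $L=U[d]^\omega$ for a set $U$ of finite words, and *closed* if its complement is open. It is *clopen* if it is both. In that case membership depends only on a prefix of bounded length. It is $G_\delta$ if it is a countable intersection of open sets, and $F_\sigma$ if its complement is $G_\delta$. The *trivial* languages are $\emptyset$ and $[d]^\omega$.

We use two results of Landweber [20]. First, an ω-regular language is open, closed, $G_\delta$ or $F_\sigma$ iff it is recognised by a deterministic reachability, safety, Büchi or co-Büchi automaton, respectively. Second, call a *loop* of a deterministic Muller automaton the set of states of a reachable closed walk. The language of the automaton is $F_\sigma$ iff no rejecting loop is contained in an accepting one.

**Lemma 1.** *Let $L$ be ω-regular.*

1. *If $L$ is not closed, there are a finite word $w$, a nonempty finite word $u$ and an ultimately periodic word $z$ such that $wu^\omega\notin L$ and $wu^kz\in L$ for all $k\ge0$.*
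2. *If $L$ is not $F_\sigma$, there are a finite word $w$ and distinct nonempty finite words $u,v$ with the following property. For all $s_1,s_2,\ldots\in\{u,v\}$, we have $ws_1s_2\cdots\in L$ iff $s_i=v$ for infinitely many $i$.*

*Proof.* Take a deterministic Muller automaton for $L$.

For item 1, consider a word outside $L$ all of whose prefixes extend to words of $L$. The states it visits infinitely often form a rejecting loop. Let $p$ be one of these states and let $w$ lead to $p$. Let $u$ label a closed walk from $p$ through exactly this loop. Some word is accepted from $p$, hence so is some ultimately periodic word $z$.

For item 2, take a rejecting loop contained in an accepting one, and a state $p$ of the smaller loop. Let $w$ lead to $p$. Let $u$ and $v$ label closed walks from $p$ through exactly the smaller and the larger loop, respectively. ∎

**Distributions and VC Dimension.** Distributions always have countable support. A family of sets *shatters* a finite set $H$ if every subset of $H$ is the intersection of $H$ with a member of the family. The *VC dimension* of the family is the supremum of the sizes of the sets it shatters.

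**Theorem 2** (Vapnik and Chervonenkis [25]). *From $D$ and $\varepsilon>0$ one can compute a number $k$, polynomial in $D$ and $1/\varepsilon$, with the following property. For every family of VC dimension at most $D$ and every distribution $\mu$, there are points $b_1,\dots,b_k$ in the support of $\mu$ such that every member $G$ of the family satisfies*
$$\Bigl|\mu(G)-\tfrac1k\,\#\{i: b_i\in G\}\Bigr|\le\varepsilon .$$

**Structures.** By the *arithmetic structures* we mean $(\mathbb N,0,1,+,<)$, $(\mathbb Q,0,1,+,<)$ and the ordered field of real algebraic numbers. Their theories are decidable. They admit effective quantifier elimination, with congruences in the case of $\mathbb N$. The last two satisfy the same sentences as $\mathbb R$ in their respective signatures.

We identify a formula with the set it defines. For a formula $\varphi(x,y)$ in tuples of variables $x,y$, we write $\varphi_a=\{b:\varphi(a,b)\}$. In the arithmetic structures and in the real field, every family $(\varphi_a)_a$ has finite VC dimension [24].

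Sentences with a bounded number of quantifier alternations can be decided in PSPACE over the real field [3], and in EXPSPACE over $(\mathbb N,0,1,+,<)$ [15].

## 3 Simultaneous Games

A *simultaneous symbolic game* over a countable structure consists of an arena and a winning condition $\mathit{Acc}\subseteq[d]^\omega$. The arena has a finite set $Q$ of states, an initial state $q_0$ and a finite set $\Delta$ of transitions. Each transition carries a colour in $[d]$ and a first-order guard $\varphi(x,y)$.

Let $X$ and $Y$ be the sets of valuations of the tuples $x$ and $y$, called *inputs* and *outputs*. For each $q\in Q$, $a\in X$ and $b\in Y$, exactly one transition leaving $q$ must have its guard satisfied by $(a,b)$. We denote it by $\delta(q,a,b)$. A *simultaneous HOG* is the special case with Boolean variables and propositional guards.

A strategy $\sigma$ of Player Out maps each history in $(X\times Y)^*$ to a distribution on $Y$. A strategy $\tau$ of Player In maps it to a distribution on $X$. In rounds $t=1,2,\dots$, the two valuations are drawn independently. Let $P_{\sigma,\tau}$ be the probability that the resulting colour sequence lies in $\mathit{Acc}$, and let
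$$\mathrm{val}=\sup_\sigma\inf_\tau P_{\sigma,\tau}.$$

We fix an ω-regular $\mathit{Acc}$ and take the arena as input.

- *Threshold:* given also a rational $r$, is $\mathrm{val}>r$?
- *Approximation:* given also $1/\varepsilon$ in unary, compute $\mathrm{val}$ up to $\varepsilon$. We call this problem decidable if an algorithm does so.
- *Nonzero value:* is $\mathrm{val}>0$?
- *Value 1:* is $\mathrm{val}=1$?
- *Positive winning:* is there a $\sigma$ with $P_{\sigma,\tau}>0$ for all $\tau$?
- *Almost-sure winning:* is there a $\sigma$ with $P_{\sigma,\tau}=1$ for all $\tau$?

The last four are the *qualitative* problems. The frontier classes are those listed in the introduction. Note that $\tau$ may depend on $\sigma$. Since the minimax theorem can fail, we cannot pass between these problems by exchanging the players.

**One-Round Tests.** The qualitative problems reduce to two tests, which make sense in any structure. Let $A(x)$, $B(y)$ and $\varphi(x,y)$ be formulas.

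- $\mathsf{Pos}(B,\varphi)$ holds if some distribution $\mu$ on $B$ satisfies $\inf_{a\in X}\mu(\varphi_a)>0$.
- $\mathsf{One}(A,\varphi)$ holds if for every $\varepsilon>0$, some distribution $\mu$ on $Y$ satisfies $\mu(\varphi_a)\ge1-\varepsilon$ for all $a\in A$.

For $T\subseteq\Delta$, let $\varphi^{q,T}$ be the disjunction of the guards of the transitions in $T$ that leave $q$. For $S\subseteq Q$, let $[S]$ be the set of transitions with target in $S$. Put
$$\mathit{Keep}^{q,Z}(y)=\forall x\,\varphi^{q,[Z]}(x,y),\qquad \mathit{Block}^{q,Z}(x)=\forall y\,\neg\varphi^{q,[Z]}(x,y).$$
Below, lfp and gfp denote least and greatest fixpoints over subsets of $Q$. All the operators are monotone.

**Proposition 3.** *Let $F\subseteq\Delta$. In each row, $W$ is the set of initial states for which the problem has a positive answer.*

| | Objective | Problem | $W$ |
|---|---|---|---|
| (a) | visit $F$ | nonzero value | $\mathrm{lfp}\,S.\ \{q:\mathsf{Pos}(\mathsf{True},\varphi^{q,F\cup[S]})\}$ |
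| (b) | avoid $F$ | value 1 | $\mathrm{gfp}\,S.\ \{q:\mathsf{One}(\mathsf{True},\varphi^{q,[S]\setminus F})\}$ |
| (c) | visit $F$ infinitely often | almost-sure | $\mathrm{gfp}\,Z.\,\mathrm{lfp}\,S.\ \{q:\mathsf{Pos}(\mathit{Keep}^{q,Z},\varphi^{q,F\cup[S]})\}$ |
| (d) | visit $F$ finitely often | positive | $\mathrm{lfp}\,Z.\,\mathrm{gfp}\,S.\ \{q:\mathsf{One}(\mathit{Block}^{q,Z},\varphi^{q,[S]\setminus F})\}$ |
| (e) | visit $F$ | positive | $\mathrm{lfp}\,S.\ \{q:\forall x\exists y\,\varphi^{q,F\cup[S]}\}$ |

*Proof.* (a) Let $\emptyset=S_0\subseteq S_1\subseteq\cdots$ be the iterates. At a state $q\in S_{i+1}\setminus S_i$, Player Out plays a distribution witnessing the test for $S_i$. As $Q$ is finite, there is one $\eta>0$ such that each such round visits $F$ or enters $S_i$ with probability at least $\eta$. So from $W$, she visits $F$ within $|Q|$ rounds with probability at least $\eta^{|Q|}$.

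Now start outside $W$, and fix $\sigma$ and $\varepsilon>0$. At every state outside $W$, the test fails for $S=W$. In round $t$, Player In can therefore choose an input for which $F\cup[W]$ has probability at most $\varepsilon2^{-t}$. Then $F$ is visited with probability at most $\varepsilon$.

(b) Inside $W$, Player Out plays in round $t$ a witness with error $\varepsilon2^{-t}$. With probability at least $1-\varepsilon$, the play stays in $W$ and avoids $F$.

For the converse, let $Q=S_0\supseteq S_1\supseteq\cdots$ be the iterates. The failed tests give one $\eta>0$ with the following property. At $q\in S_i\setminus S_{i+1}$, against any distribution, some input makes the round visit $F$ or leave $S_i$ with probability at least $\eta$. The set $S_0$ cannot be left. So from outside $W$, against any $\sigma$, Player In forces $F$ within $|Q|$ rounds with probability at least $\eta^{|Q|}$.

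(c) Inside $W$, Player Out uses the strategy from (a) for the inner fixpoint with $Z=W$. All her outputs keep the play in $W$. From every point, $F$ is visited within $|Q|$ rounds with probability at least $\eta^{|Q|}$. Hence it is almost surely visited infinitely often.

Conversely, let $W^*$ be the set of almost-surely winning states, and let $S^*$ be the inner fixpoint for $Z=W^*$. By the Knaster–Tarski theorem, it suffices to show $W^*\subseteq S^*$.

Let $\sigma$ win almost surely from some state. Call a history *compatible* if each of its outputs had positive probability under $\sigma$ when it was played. Player In can give any compatible history positive probability, so every compatible history ends in $W^*$. Thus, for a compatible history $h$ ending in $q$, the distribution $\sigma(h)$ is supported on $\mathit{Keep}^{q,W^*}$. If the play started outside $S^*$, the counter-strategy from (a) would therefore apply, with $S^*$ in place of $W$. It would keep the probability of visiting $F$ at most $1/2$, a contradiction.

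(d) Let $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$ be the outer iterates. In round $t$, at $q\in Z_{j+1}\setminus Z_j$, Player Out plays a witness for
$$\mathsf{One}(\mathit{Block}^{q,Z_j},\varphi^{q,[Z_{j+1}]\setminus F})$$
with error $2^{-t-1}$. Since $Y$ is countable, the witness can be perturbed to have full support.

We show by induction on $j$ that, after any history ending in $Z_j$, she wins with positive probability against every $\tau$. Consider a history ending in $Z_{j+1}$. If the play reaches $Z_j$ with positive probability, the induction hypothesis applies. Otherwise, by full support, Player In almost surely plays in $\mathit{Block}^{q,Z_j}$ at every visit to a state $q\in Z_{j+1}$. Then with probability at least $1/2$ the play stays in $Z_{j+1}$ and avoids $F$ from now on.

Outside $W$, Player In uses the counter-strategy from (b) for the inner fixpoint with $Z=W$. His inputs lie in $\mathit{Block}^{q,W}$, so the play never enters $W$. From every point, $F$ is visited within $|Q|$ rounds with probability at least $\eta^{|Q|}$. So Player Out wins with probability 0.

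(e) Inside $W$, any strategy with full support visits $F$ with positive probability, by induction on the iterates. Outside $W$, Player In always has an input that excludes $F\cup[W]$. ∎

If $\mathit{Acc}$ lies in the frontier class of a qualitative problem, we take the product of the arena with a deterministic automaton of the corresponding type. Rows (a)–(d) then solve the problem with polynomially many tests.

**Lemma 4.** *Let $\mathit{Acc}$ be clopen. Approximation is decidable over the arithmetic structures, and is in $\mathrm{FP}^{\Sigma_2}$ for simultaneous HOGs.*

*Proof.* Suppose that the first $h$ colours determine the winner. For a path $\pi$ of at most $h$ transitions from $q_0$ to $q$, let $V(\pi)$ be the value of the remaining game. It is 0 or 1 if $|\pi|=h$. Otherwise
$$V(\pi)=\sup_\mu\ \inf_{a\in X}\ \sum_{e}\mu\{b:\delta(q,a,b)=e\}\cdot V(\pi e),$$
where $e$ ranges over the transitions leaving $q$. Indeed, Player Out can follow any $\mu$ by near-optimal strategies. Player In can answer the first distribution of $\sigma$ near-optimally, and then do the same for each residual strategy.

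Changing each $V(\pi e)$ by at most $\eta$ changes the right-hand side by at most $\eta$. So it suffices to approximate this expression when the $V(\pi e)$ are given rationals in $[0,1]$.

The sets $\{b:\delta(q,a,b)=e\}$ form a finite union of definable families, so they have finite VC dimension. We can compute this dimension, since "some $D$ points are shattered" is a sentence. By Theorem 2, we can compute a $k$ such that restricting $\mu$ to uniform distributions on $k$-tuples loses at most $\eta|\Delta|$. The restricted supremum is one of finitely many known rationals. That it is at least $r$ is expressed by a sentence $\exists y_1\dots\exists y_k\forall x\,(\cdots)$.

For HOGs with $n$ input propositions, the VC dimension is at most $n+\log_2|\Delta|$. So $k$ is polynomial, and these sentences are $\Sigma_2$ queries. Since $h$ is fixed, polynomially many queries suffice. ∎

## 4 Decision Problems for Simultaneous Hanoi Omega-Games

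We first prove the lower bounds, in a form that also applies to infinite domains.

### 4.1 Outside the Frontier Classes

A *Horn system* has a countable set of atoms, a goal atom $g$ and a set of rules. A rule has one atom as its *head* and finitely many atoms as its *premises*. We require each atom to be the head of at most two rules. The *derivable* atoms form the least set that contains the head of a rule whenever it contains all its premises.

**The Horn Round.** Checker picks an atom $c$. At the same time, Prover picks a rule or the symbol $*$.

- If Prover picks $*$, the outcome is *failure* if $c=g$, and *success* otherwise.
- If Prover picks a rule, the outcome is *failure* if $c$ is one of its premises. Otherwise it is *success* if $c$ is its head, and a *draw* if not.

We write $p_s$ and $p_f$ for the probabilities of success and failure.

**Lemma 5.**

1. *If $g$ is derivable, then for every $K\ge1$ there are an $\eta>0$ and a distribution for Prover such that $p_s\ge\eta$ and $p_s\ge Kp_f$ against every atom.*
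2. *If $g$ is not derivable, there is a distribution for Checker such that $p_s\le4p_f$ against every move of Prover.*

*Proof.* 1. There are distinct atoms $c_1=g,c_2,\dots,c_N$ and rules $r_1,\dots,r_N$ such that $r_i$ has head $c_i$ and premises among $c_{i+1},\dots,c_N$. To find them, use a derivation of least height for each atom needed, and sort the atoms by decreasing height. Put $r_0=*$. Prover picks $r_i$ with probability proportional to the weight $(K+1)^i$.

Against an atom outside the list, $r_0$ succeeds and nothing fails. Against $c_i$, the rule $r_i$ succeeds, and only moves $r_j$ with $j<i$ can fail. Their total weight is less than $(K+1)^i/K$. We can take for $\eta$ the probability of $r_0$.

2. Every rule $r$ with an underivable head has an underivable premise. Fix one and call it $f(r)$. Consider the following random walk from $g$. At each step it stops with probability $1/2$. Otherwise it picks uniformly a rule $r$ whose head is the current atom, and moves to $f(r)$. If there is no such rule, it stays in place. Let $\nu$ be the distribution of the atom at which the walk stops. It is supported on underivable atoms.

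Since $\nu(g)\ge1/2$, the move $*$ has $p_s\le p_f$. A rule with a derivable head has $p_s=0$. Now let $r$ be a rule with an underivable head $c$. Each visit to $c$ is followed by a visit to $f(r)$ with probability at least $1/4$. The $\nu$-probability of an atom is half its expected number of visits. Hence
$$p_s\le\nu(c)\le4\nu(f(r))\le4p_f.\qquad∎$$

An *encoding* of a Horn system consists of three formulas that define the outcomes. The valuations of Checker's variables are the atoms. Each valuation of Prover's variables denotes a rule or $*$, and every such move is denoted by some valuation.

**Lemma 6.** *Suppose that $\mathit{Acc}$ is outside the frontier class of one of the six problems. Then derivability of the goal in encoded Horn systems, or its complement, reduces to that problem in polynomial time. This holds over the Boolean domain and over the arithmetic structures, and the reduction adds no quantifiers.*

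*Proof.* Let one of the two players be Prover. Let $L$ be the set of colour sequences that this player wins, so that $L$ is $\mathit{Acc}$ or its complement.

Using the words of Lemma 1, we build an arena that first emits $w$ and then enters a *hub* state, where the Horn round is played. Each outcome starts a path or a lasso, whose later guards are all $\mathsf{True}$. It emits the following colours.

| | success | draw | failure |
|---|---|---|---|
| $L$ not closed | $z$ | $u$, then return to the hub | $u^\omega$ |
| $L$ not $F_\sigma$ | $v$, then return to the hub | $u$, then return to the hub | $u^\omega$ |

Prover wins the first game iff a success occurs. Prover wins the second iff infinitely many successes occur. Call a *phase* the sequence of visits to the hub up to the next outcome other than a draw.

Suppose that $g$ is derivable. In phase $j$, let Prover use Lemma 5(1) with $K\ge2^j/\varepsilon$. The phase ends almost surely. Summing $p_s\ge Kp_f$ over its rounds shows that it ends in failure with probability at most $\varepsilon2^{-j}$. So in both games, Prover wins with probability at least $1-\varepsilon$ against every strategy.

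Suppose that $g$ is not derivable, and let Checker always use Lemma 5(2). Conditionally on the past, each phase ends in success with probability at most $4/5$. So against this one strategy, Prover wins the first game with probability at most $4/5$, and the second with probability 0.

Choosing who plays Prover gives four cases.

| $\mathit{Acc}$ is not | Prover | $g$ derivable | $g$ not derivable |
|---|---|---|---|
| closed | Out | $\mathrm{val}=1$ | $\mathrm{val}\le4/5$ |
| open | In | $\mathrm{val}=0$ | $\mathrm{val}\ge1/5$ |
| $F_\sigma$ | Out | $\mathrm{val}=1$ | Out does not win positively |
| $G_\delta$ | In | $\mathrm{val}=0$ | Out wins almost surely |

This settles the qualitative problems. The first two rows also settle approximation, with $\varepsilon=1/20$.

For the threshold problem, choose ultimately periodic words $\alpha\in\mathit{Acc}$ and $\beta\notin\mathit{Acc}$. Play one Horn round with Player Out as Prover. At the same time, each player picks a number in $\{0,\dots,4\}$, using one extra variable or three extra bits. Values outside this range count as 4. The arena emits $\alpha$ after a success, and after a draw in which the two numbers differ. Otherwise it emits $\beta$.

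If either player picks the number uniformly and independently, Player Out wins with probability
$$p_s+\tfrac45(1-p_s-p_f)=\tfrac45+\tfrac15(p_s-4p_f).$$
If $g$ is derivable, Lemma 5 with $K=5$ gives $\mathrm{val}\ge4/5+\eta/25$. Otherwise it gives $\mathrm{val}\le4/5$. ∎

**Lemma 7.** *For simultaneous HOGs, each of the six problems is EXPTIME-hard if $\mathit{Acc}$ is outside its frontier class.*

*Proof.* Every language in EXPTIME is accepted by an alternating polynomial-space machine [6]. We may assume that non-halting configurations have two successors. The atoms are the bit strings of the length used to write configurations, and the goal is the initial configuration.

A valuation of Prover is a pair $(c,i)$ with $i\in\{0,1\}$. If $c$ is existential, the pair denotes the rule with head $c$ whose premise is the $i$-th successor of $c$. If $c$ is universal, it denotes the rule with head $c$ and both successors as premises. If $c$ is accepting, it denotes the rule with head $c$ and no premise. All other valuations denote $*$.

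The goal is derivable iff the machine accepts. Being the $i$-th successor of a configuration is a conjunction of local conditions, so the outcomes have propositional formulas of polynomial size. Lemma 6 applies, and EXPTIME is closed under complement. ∎

### 4.2 Inside the Frontier Classes

**Lemma 8.** *For simultaneous HOGs, the problems (a), (b), (c) and (d) of Proposition 3 are complete for $\Pi_2$, $\Sigma_2$, $\Pi_3$ and $\Sigma_3$, respectively.*

*Proof.* Since $Y$ is finite,
$$\mathsf{Pos}(B,\varphi)\iff\forall x\exists y\,(B\wedge\varphi),\qquad \mathsf{One}(A,\varphi)\iff\exists y\forall x\,(A\to\varphi).$$
For the first equivalence, use the uniform distribution on $B$. For the second, take a most likely output of a witness with error below $1/|Y|$. So the tests of the four rows lie in $\Pi_2$, $\Sigma_2$, $\Pi_3$ and $\Sigma_3$.

By monotonicity, we have the following certificates, where $n=|Q|$.

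- In (a), $q_0\notin W$ iff for some $S\not\ni q_0$, the test fails at all $q\notin S$.
- In (b), $q_0\in W$ iff for some $S\ni q_0$, the test holds at all $q\in S$.
- In (c), $q_0\notin W$ iff there are sets $Z_0=Q,Z_1,\dots,Z_n\not\ni q_0$ such that, for each $j<n$, the test for $(Z,S)=(Z_j,Z_{j+1})$ fails at all $q\notin Z_{j+1}$.
- In (d), $q_0\in W$ iff there are sets $Z_0=\emptyset,Z_1,\dots,Z_n\ni q_0$ such that, for each $j<n$, the test for $(Z,S)=(Z_j,Z_{j+1})$ holds at all $q\in Z_{j+1}$.

In each case the guess merges with the leading existential quantifiers of the conditions to be checked. This gives the upper bounds.

Hardness of (a) and (b) follows from the displayed equivalences, using a single round that leads to a winning or a losing sink.

For (c), take a sentence $\forall u\exists v\forall w\,\gamma(u,v,w)$. Player Out picks $(u',v)$ and Player In picks $(u,w)$. If $\gamma(u',v,w)$ is false, the play enters a sink whose loop is not in $F$. If it is true and $u=u'$, the play enters a sink whose loop is the only transition in $F$. Otherwise the round is repeated. The outputs that surely avoid the first sink are those satisfying $\forall w\,\gamma(u',v,w)$. By row (c), Player Out wins almost surely iff every $u$ occurs in such an output, that is, iff the sentence is true.

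For (d), exchange the variables of the two players in this arena. By row (d), Player Out wins positively iff some $u$ occurs in no such pair $(u',v)$, that is, iff the sentence is false. ∎

Lemmas 4, 7 and 8 together give the classification for HOGs.

**Theorem 9.** *Fix an ω-regular condition and one of the six problems for simultaneous HOGs. If the condition is outside the frontier class, the problem is EXPTIME-hard. If it is inside, the problem is trivial for threshold, in $\mathrm{FP}^{\Sigma_2}$ for approximation, in $\Pi_2$ for nonzero value, in $\Sigma_2$ for value 1, in $\Sigma_3$ for positive winning, and in $\Pi_3$ for almost-sure winning. Each of the last four bounds is attained by some condition.*

## 5 Simultaneous Symbolic Games

Over an infinite domain, the Horn round can describe an unbounded computation.

**Lemma 10.** *Over each arithmetic structure, each of the six problems is undecidable if $\mathit{Acc}$ is outside its frontier class. This holds already for quantifier-free guards and at most four variables per player.*

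*Proof.* Take a deterministic two-counter machine with instructions labelled $1,\dots,m$. The atoms are the triples $(\ell,i,j)$ over the domain, and the goal is $(1,0,0)$.

If $\ell$ is a label, then $(\ell,i,j)$ is the head of exactly one rule. This rule has no premise if instruction $\ell$ halts. Otherwise its only premise is the successor configuration. A triple chosen by Prover denotes the rule with that head, or $*$ if its first entry is not a label.

The outcomes are quantifier-free definable, and the goal is derivable iff the machine halts. Apply Lemma 6. ∎

It remains to decide $\mathsf{Pos}$ and $\mathsf{One}$. The equivalences used in Lemma 8 now fail. Over $\mathbb N$, the formula $x=y$ satisfies $\forall x\exists y$ but not $\mathsf{Pos}$. The formula $x\ne y$ satisfies $\mathsf{One}$ but not $\exists y\forall x$.

**Limit Sets.** Call $G\subseteq Y$ a *limit set* of $(A,\varphi)$ if for every finite $H\subseteq Y$ there is an $a\in A$ with $\varphi_a\cap H=G\cap H$. The limit sets form the closure of $\{\varphi_a:a\in A\}$ in the product space $2^Y$. We denote this compact space by $\mathrm{Lim}(A,\varphi)$.

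**Lemma 11.** *Over the arithmetic structures and over the real field, the following hold.*

1. *$\mathsf{Pos}(B,\varphi)$ holds iff some finite subset of $B$ meets every $\varphi_a$, iff $B$ meets every member of $\mathrm{Lim}(\mathsf{True},\varphi)$.*
2. *$\mathsf{One}(A,\varphi)$ fails iff finitely many members of $\mathrm{Lim}(A,\varphi)$ have empty intersection.*

*Proof.* 1. Suppose $\mu(\varphi_a)\ge\eta>0$ for all $a$. Then any finite subset of $B$ of probability above $1-\eta$ meets every $\varphi_a$. Conversely, the uniform distribution on a finite subset of $B$ that meets every $\varphi_a$ witnesses $\mathsf{Pos}$.

A finite set that meets every $\varphi_a$ also meets every limit set. Conversely, if $B$ meets every limit set, then the open sets $\{G:b\in G\}$ with $b\in B$ cover $\mathrm{Lim}(\mathsf{True},\varphi)$. A finite subcover gives the required finite subset.

2. Let $G_1,\dots,G_k$ be limit sets with empty intersection, and let $\mu$ be any distribution. Choose a finite $H$ with $\mu(H)\ge1/2$. Then $\mu(H\setminus G_i)\ge1/(2k)$ for some $i$. Some $\varphi_a$ with $a\in A$ agrees with $G_i$ on $H$, so $\mu(\varphi_a)\le1-1/(2k)$. Hence $\mathsf{One}$ fails.

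Conversely, suppose that $\mathsf{One}$ fails. Then there is an $\eta>0$ such that every $\mu$ admits an $a\in A$ with $\mu(Y\setminus\varphi_a)\ge\eta$. Let $H\subseteq Y$ be finite and nonempty. There are only finitely many sets $\varphi_a\cap H$. So the minimax theorem for finite games gives a distribution $\nu$ on $A$ such that
$$\nu\{a:b\notin\varphi_a\}\ge\eta\qquad\text{for all } b\in H.$$

The sets $\{a:b\notin\varphi_a\}$, for $b\in Y$, form a definable family, which has finite VC dimension. Apply Theorem 2 to it with error $\eta/2$. We obtain $a_1,\dots,a_k\in A$ with $H\cap\varphi_{a_1}\cap\dots\cap\varphi_{a_k}=\emptyset$, where $k$ does not depend on $H$.

Consequently, the closed sets
$$\{(G_1,\dots,G_k)\in\mathrm{Lim}(A,\varphi)^k: b\notin G_1\cap\dots\cap G_k\},\qquad b\in Y,$$
have the finite intersection property. By compactness, they have a common element. ∎

We next describe the limit sets by finitely many parameters. In statements about size and complexity, *quantifier-free* means a Boolean combination of inequalities between polynomials written as sums of monomials. Over $\mathbb N$ and $\mathbb Q$ these polynomials are linear.

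**Lemma 12.** *Over $(\mathbb N,0,1,+,<)$ and over the real field, one can compute from $A$ and $\varphi$ formulas $\theta(z)$ and $\psi(z,y)$ such that*
$$\mathrm{Lim}(A,\varphi)=\{\psi_z:\theta(z)\}.$$
*If $\varphi$ is quantifier-free, this takes polynomial time and $\psi$ is quantifier-free. Moreover, $\theta$ is obtained from $A$ by adding quantifier-free conditions and two quantifier blocks.*

*Proof.* First eliminate the quantifiers of $\varphi$, if it has any.

**The natural numbers.** The formula $\varphi$ is a Boolean combination of congruences and of inequalities $\ell_i(x)\le s_i(y)$, for $i\in[k]$. Here $\ell_i$ and $s_i$ are affine with integer coefficients. Let $M$ be a common multiple of the moduli, with $M=1$ if there are none.

The parameter is $z=(a,e_1,\dots,e_k)$. The value $e_i=0$, $1$ or $2$ records that $\ell_i$ is constant, tends to $-\infty$ or tends to $+\infty$. Let $\theta(z)$ say that for every $K$ there is an $x\in A$, congruent to $a$ modulo $M$ in each coordinate, such that for all $i$,
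$$(e_i=0\wedge\ell_i(x)=\ell_i(a))\ \vee\ (e_i=1\wedge\ell_i(x)\le-K)\ \vee\ (e_i=2\wedge\ell_i(x)\ge K).$$
To obtain $\psi$ from $\varphi$, replace $x$ by $a$ in the congruences, and replace the $i$-th inequality by
$$e_i=1\ \vee\ (e_i=0\wedge\ell_i(a)\le s_i(y)).$$

Suppose that $\theta(z)$ holds and $H\subseteq Y$ is finite. Take $K$ larger than all $|s_i(b)|$ with $b\in H$. The corresponding $\varphi_x$ agrees with $\psi_z$ on $H$. So $\psi_z$ is a limit set.

Conversely, since $Y$ is countable, a limit set $G$ is the pointwise limit of a sequence $\varphi_{a_1},\varphi_{a_2},\dots$ with $a_t\in A$. Pass to a subsequence on which $a_t$ is constant modulo $M$, and on which each $\ell_i(a_t)$ is constant or tends to $-\infty$ or to $+\infty$. Let $a$ be its first term, and choose the $e_i$ accordingly. Then $\theta(z)$ holds and $G=\psi_z$.

**The real field.** Let $c(x)$ be the vector of the $N$ monomials in $x$ that occur in $\varphi$, including the monomial 1. Then $\varphi$ is a Boolean combination of atoms $\langle c(x),w(y)\rangle>0$, where each $w(y)$ is a vector of polynomials.

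The parameter is a list $z=(u_1,\dots,u_N)$ of vectors in $\mathbb R^N$. Let $\theta(z)$ be
$$\forall\varepsilon>0\ \ \exists x\in A\ \ \exists\lambda_1,\dots,\lambda_N>0:\quad c(x)=\sum_{j}\lambda_ju_j\ \wedge\ \bigwedge_{j<N}\lambda_{j+1}\le\varepsilon\lambda_j .$$
To obtain $\psi$, replace each atom $\langle c(x),w(y)\rangle>0$ by the statement that the list
$$\langle u_1,w(y)\rangle,\ \dots,\ \langle u_N,w(y)\rangle$$
has a nonzero entry and its first nonzero entry is positive.

Suppose that $\theta(z)$ holds and $H\subseteq Y$ is finite. For small enough $\varepsilon$, each sum $\sum_j\lambda_j\langle u_j,w(b)\rangle$ with $b\in H$ has the sign of its first nonzero term, and is zero if there is none. So the corresponding $\varphi_x$ agrees with $\psi_z$ on $H$, and $\psi_z$ is a limit set.

Conversely, let $G$ be a limit set. By the compactness theorem, some proper elementary extension $\mathbb R^*$ of $\mathbb R$ contains a tuple $a$ that satisfies $A$, and such that $\varphi(a,b)\iff b\in G$ for all real $b$.

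We decompose $r_0=c(a)$ by orders of magnitude. If $r_{j-1}\neq0$, put
$$\lambda_j=\|r_{j-1}\|_\infty,\qquad u_j=\mathrm{st}(r_{j-1}/\lambda_j),\qquad r_j=r_{j-1}-\lambda_ju_j,$$
where st sends a bounded vector to the real vector infinitesimally close to it. Then $r_j/\lambda_j$ is infinitesimal. The vector $r_j$ vanishes wherever $r_{j-1}$ does. It also vanishes in a coordinate where $r_{j-1}$ attains its norm. Hence $r_j=0$ for some $j\le N$. After that point, pad the list with zero vectors $u_j$ and with positive $\lambda_j$, each infinitesimal relative to its predecessor.

We now have $c(a)=\sum_j\lambda_ju_j$, with all ratios $\lambda_{j+1}/\lambda_j$ infinitesimal. For real $b$, the numbers $\langle u_j,w(b)\rangle$ are real, so the first nonzero one determines the sign of $\langle c(a),w(b)\rangle$. Thus $G=\psi_z$. For each real $\varepsilon>0$, the existential statement in $\theta(z)$ has real parameters and holds in $\mathbb R^*$. It therefore holds in $\mathbb R$, which proves $\theta(z)$. ∎

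**Lemma 13.** *The tests $\mathsf{Pos}$ and $\mathsf{One}$ are decidable over the arithmetic structures. Suppose that $\varphi$ is quantifier-free and that $A$ and $B$ have at most one quantifier block. Then the tests are in EXPSPACE over $\mathbb N$, and in PSPACE over the other two structures.*

*Proof.* Both tests depend only on the theory of the structure. By Lemma 11(1), $\mathsf{Pos}(B,\varphi)$ holds iff for some $k$ the sentence
$$\exists y_1,\dots,y_k\in B\ \ \forall x\ \bigvee_i\varphi(x,y_i)$$
is true. Also, every distribution can be approximated in total variation by uniform distributions on finite tuples. So $\mathsf{One}(A,\varphi)$ holds iff for every $j\ge1$ there is a $k\ge 1$ for which the following sentence is true:
$$\exists y_1,\dots,y_k\ \ \forall x\in A:\ \text{ at most } k/j \text{ of the } \varphi(x,y_i) \text{ fail}.$$
We may therefore replace $\mathbb Q$ and the real algebraic numbers by $\mathbb R$, and use Lemma 12 in all cases.

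To decide $\mathsf{Pos}(B,\varphi)$, compute $\theta$ and $\psi$ for $(\mathsf{True},\varphi)$. By Lemma 11(1), the test is equivalent to the sentence
$$\forall z\,\bigl(\theta(z)\to\exists y\,(B(y)\wedge\psi(z,y))\bigr).$$

To decide $\mathsf{One}(A,\varphi)$, compute $\theta$ and $\psi$ for $(A,\varphi)$. By Lemma 11(2), the test fails iff there are finitely many $z$ satisfying $\theta$ such that every $y$ satisfies $\neg\psi(z,y)$ for one of them. By Lemma 11(1), this is the test $\mathsf{Pos}(\theta,\neg\psi)$, with $y$ as the input and $z$ as the output. We have just shown how to decide it.

Under the additional assumptions, the resulting sentences have polynomial size and a bounded number of quantifier alternations. The complexity bounds follow from those recalled in Section 2. ∎

Proposition 3 and Lemmas 4, 10 and 13 now give the main result.

**Theorem 14.** *Fix an arithmetic structure and an ω-regular winning condition $\mathit{Acc}$. For simultaneous symbolic games with first-order guards:*

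1. *the threshold problem is decidable iff $\mathit{Acc}$ is trivial;*
2. *approximation is decidable iff $\mathit{Acc}$ is clopen;*
3. *nonzero value is decidable iff $\mathit{Acc}$ is open;*
4. *value 1 is decidable iff $\mathit{Acc}$ is closed;*
5. *positive winning is decidable iff $\mathit{Acc}$ is $F_\sigma$;*
6. *almost-sure winning is decidable iff $\mathit{Acc}$ is $G_\delta$.*

*The same equivalences hold for quantifier-free guards. For such guards, the decidable cases of items 3–6 are in EXPSPACE over $\mathbb N$, and in PSPACE over the rationals and the real algebraic numbers.*

**Simultaneous Games over Büchi Arithmetic.** Our algorithms used more than the decidability of the theory. We finish by showing that decidability alone is not enough.

Büchi arithmetic extends $(\mathbb N,0,1,+,<)$ by the function that maps a positive number to the largest power of 2 dividing it. A relation is definable in it iff a finite automaton recognises the binary expansions of its tuples, read column by column. The translations are effective, and the theory is decidable [5].

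The *value* of a probabilistic finite automaton is the supremum of the acceptance probabilities of finite words. For rational transition probabilities, it is undecidable whether this value is 1 [14], and no algorithm approximates it to a given precision [22].

**Lemma 15.** *From a probabilistic finite automaton with rational probabilities, one can compute a formula $\varphi$ of Büchi arithmetic such that $\sup_\mu\inf_a\mu(\varphi_a)$ is the value of the automaton.*

*Proof.* Let $\Gamma$ be the alphabet and let $m$ be a common denominator of the probabilities. View the automaton as a deterministic one that reads, with each letter, a uniformly random coin in $\mathbb Z_m$.

We read tuples as sequences of binary columns, least significant first. Using enough variables, fix a surjection from the nonzero output columns onto $\Gamma\times\mathbb Z_m$. An output then denotes the word $(\gamma_1,r_1)\cdots(\gamma_n,r_n)$ read before its first zero column. Similarly, a surjection from the input columns onto $\mathbb Z_m$ lets an input denote a sequence $s_1s_2\cdots$. Let $\varphi$ say that the automaton accepts $\gamma_1\cdots\gamma_n$ with the coins $r_i+s_i$. A finite automaton recognises this relation, so it is definable.

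If Player Out fixes a word over $\Gamma$ and picks the $r_i$ uniformly, she obtains the acceptance probability of that word against every input.

Conversely, given $\mu$ and $\varepsilon>0$, choose $n$ such that words longer than $n$ have probability at most $\varepsilon$. Let Player In pick $s_1,\dots,s_n$ uniformly. Then the probability of $\varphi$ is at most the value of the automaton plus $\varepsilon$. By averaging, some single input achieves this bound. ∎

**Theorem 16.** *Fix an ω-regular condition $\mathit{Acc}$, and consider simultaneous symbolic games with first-order guards over Büchi arithmetic. Threshold, approximation and value 1 are each decidable iff $\mathit{Acc}$ is trivial. Nonzero value and positive winning are each decidable iff $\mathit{Acc}$ is open. Almost-sure winning is decidable iff $\mathit{Acc}$ is $G_\delta$.*

*Proof.* The first equivalence of Lemma 11(1) used no assumption on the structure. So $\mathsf{Pos}(B,\varphi)$ is expressed by
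$$\exists K\,\forall x\,\exists y\le K\,(B(y)\wedge\varphi(x,y)),$$
where the bound applies to each coordinate of $y$. Rows (a), (c) and (e) of Proposition 3 give the nontrivial decidable cases.

Lemma 10 still applies, so it remains to treat the three classes that shrink. Let $\varphi$ be as in Lemma 15.

Suppose that $\mathit{Acc}$ is not trivial. Play one round, and then emit an ultimately periodic word inside or outside $\mathit{Acc}$ according to whether $\varphi$ holds. This game has the same value as the probabilistic automaton. So approximation and value 1 are undecidable.

Suppose that $\mathit{Acc}$ is not open, and apply Lemma 1(1) to its complement. The arena emits $w$ and enters a hub. If $\varphi$ holds there, it emits $u$ and returns. Otherwise it emits $z$. Player Out wins iff $\varphi$ holds at every visit to the hub.

If the automaton has value 1, she can make the error at visit $t$ at most $2^{-t-1}$, and so wins with probability at least $1/2$. Otherwise there is an $\eta>0$ such that, against any strategy, Player In makes $\varphi$ fail with probability at least $\eta$ at every visit. She then wins with probability 0. Hence positive winning is undecidable. ∎
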